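# Monte Carlo Exploring Starts Beyond Finite MDPs: Convergence, Rates and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Oliviers and Vinnicombe proved that initial-visit Monte Carlo Exploring Starts (MCES) converges on finite Markov decision processes when each learning rate is divided by the conditional probability of the initial action. This normalisation is intended for large problems, but its guarantee has no rate and covers neither infinite state spaces nor function approximation. We supply all three, for every discount factor, provided that the initial-state probabilities do not rise too quickly. Every fixed initial-state distribution meets this condition, and the algorithm need not know the distribution. We prove almost sure convergence on countable state spaces and, with state aggregation, on $\mathbb R^d$ without any continuity assumption. We also prove a polynomial finite-time bound that involves no action gap. Two counterexamples show that the condition on initial states cannot be removed. Without it, the algorithm can fail to converge on a deterministic countable MDP, and it can need exponentially many episodes on a finite one.

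## 1 Introduction

A reinforcement learning agent learns by interacting with a Markov decision process (MDP). We allow the state space $\mathcal S$ to be infinite and keep the action set $\mathcal A$ finite. When $\mathcal S$ is countable, $\mathcal A$ may depend on the state. Action $a$ in state $s$ yields a reward with mean $r(s,a)$ and a next state drawn from $P(\cdot|s,a)$. Rewards are uniformly bounded, and any mass missing from $P(\cdot|s,a)$ is the probability that the episode ends.

Write $Pv(s,a)=\int v(s')P(ds'|s,a)$. Policies are deterministic and measurable, and their values under the discount factor $\gamma\in[0,1]$ satisfy
$$q_\pi=r+\gamma Pv_\pi,\qquad v_\pi(s)=q_\pi(s,\pi(s)).$$
The MDP has *horizon* $H$ if some measurable $h:\mathcal S\to[1,H]$ satisfies
$$1+\gamma Ph(s,a)\le h(s)\qquad\text{for all }(s,a).\tag{1}$$
Every discounted MDP qualifies, with $h=H=1/(1-\gamma)$. So does every finite MDP in which all policies terminate, with $h$ the largest expected episode length [4, Section 2.2]. Under (1), the Bellman operators contract the norm $\sup|v|/h$. Hence there is an optimal policy $\pi_*$, whose values we denote by $q_*$ and $v_*$.

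At iteration $k$, initial-visit MCES selects a policy $\pi_k$ that is greedy for its estimate $q_k$. It draws a pair $(s_k,a_k)$ from a distribution $\sigma_k(s,a)=f_k(s)g_k(a|s)$, which may depend on the past. It then follows $\pi_k$ from that pair, observes the return $\tilde q_k$, and changes one entry:
$$q_{k+1}(s_k,a_k)=q_k(s_k,a_k)+\frac{\alpha_k}{g_k(a_k|s_k)}\big(\tilde q_k-q_k(s_k,a_k)\big).\tag{2}$$
The numbers $\alpha_k>0$ are deterministic. We call this algorithm *normalised MCES*. Throughout, $\mathcal F_k$ is the information available once $\pi_k$ and $\sigma_k$ have been chosen, and $\|\cdot\|$ is the supremum norm.

Oliviers and Vinnicombe [1] proposed (2) because it does not involve $f_k$, so it remains usable when the states are too numerous to list. We ask whether it still converges in that regime, and how quickly.

### 1.1 Previous work

The closest result is [1, Theorem 1], which builds on [2]. It gives $q_k\to q_*$ almost surely on every finite discounted or episodic MDP under three conditions. Each tied action is selected with probability bounded below. The starts satisfy $\sigma_k\ge\sigma_{\min}>0$. Finally, $\alpha_k$ is a non-increasing Robbins–Monro sequence that eventually loses at most a constant factor over $1/\alpha_k$ steps. The proof waits for a run of favourable events that leads through the finite set of policies.

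Earlier proofs make updates effectively uniform over all pairs [3, 5, 6] or assume a feedforward structure [9]. Delattre and Fournier [7] treat finite MDPs with $\gamma<1/2$. They note the absence of rates and describe a general study of infinite state spaces as "extremely delicate". Chen [8] shows that fixed non-uniform starts can defeat the state-value version of the algorithm. A revision of [8] also reports an asymptotic result of 512 Lab (2026) for sample-average updates with adaptive starts.

Winnicki and Srikant [10] handle function approximation by adding look-ahead. Rates on continuous state spaces are known for Q-learning [11, 12], whose target is a contraction of the current estimate. The MCES target is not even a continuous function of it.

### 1.2 Contributions

We make three contributions. First, we prove that normalised MCES converges on countable and continuous state spaces (Theorems 2 and 3). Second, we give a gap-free finite-time bound (Theorem 4). It yields error $\tilde O(k^{-1/2})$ in the tabular case and $\tilde O(k^{-1/(d+2)})$ for Lipschitz MDPs in dimension $d$. Third, we show that the assumptions of [1] alone give neither convergence on infinite state spaces nor a polynomial rate (Theorems 1 and 5).

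Our positive results restrict how $f_k$ varies. For a finite MDP with arbitrarily varying $f_k$, they therefore do not replace the asymptotic statement of [1]. The two counterexamples show that some such restriction is unavoidable.

## 2 Counterexample for normalised MCES with infinitely many states

Both counterexamples use a *ladder*, a construction in the spirit of the hard instances for policy iteration in [13]. Level $j$ consists of two groups $(j,0)$ and $(j,1)$, each with $N$ states. From any state on level $j$, action $a\in\{0,1\}$ leads to a uniformly random state of group $(j+1,a)$. The mean reward depends only on the action, and action 1 pays $\mu(1-\gamma)>0$ more than action 0. Thus action 1 is optimal everywhere, with gap $\mu(1-\gamma)$.

Fix $\gamma\in(1/2,1)$, put $c=(2\gamma-1)/4$, and choose $m\ge2$ with $\gamma^m\le c$. Let $\Delta_j(\pi)$ be the common value of $q_\pi(x,1)-q_\pi(x,0)$ on level $j$. In *pattern* $(j,+)$, group $(i,b)$ plays $b$ for $j<i\le j+m$. Pattern $(j,-)$ differs only in that group $(j+1,b)$ plays $1-b$.

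**Lemma 1.** *Let $\varsigma=\pm$. If $\pi$ deviates from pattern $(j,\varsigma)$ in at most $cN$ states, then $\varsigma\Delta_j(\pi)\ge\mu c$.*

*Proof.* Let $\chi_i\in[-1,1]$ be the fraction of group $(i,1)$ that plays 1, minus the corresponding fraction of group $(i,0)$. Then
$$\Delta_j=\mu(1-\gamma)+\gamma\chi_{j+1}\Delta_{j+1},\tag{3}$$
so $|\Delta_j|\le\mu$ for all $j$. Iterate (3) $m$ times, treating $\Delta_{j+m}\in[-\mu,\mu]$ as a parameter. Pattern $(j,+)$ gives $\Delta_j\ge\mu(1-2\gamma^m)\ge2\mu c$. Pattern $(j,-)$ gives $\Delta_j\le\mu(1-2\gamma+2\gamma^m)\le-2\mu c$. The iterated expression is $\mu$-Lipschitz in each $\chi_i$, and each deviation changes one $\chi_i$ by $1/N$. ∎

Now take $N=1$, levels $j=0,1,2,\dots$ and deterministic rewards $(1-\gamma)(1+a)$. Add an *idle* state, where both actions end the episode without reward. A uniform lower bound on $\sigma_k$ is impossible on an infinite space, so we impose strict exploring starts state by state.

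**Theorem 1.** *Let $\gamma\in(1/2,1)$, $\epsilon\in(0,1)$ and $q_0=0$. There are learning rates $\alpha_k=1/(k+k_0)$ and a sampling strategy with $\sigma_k(s,a)\ge\sigma_{\min}(s)>0$ such that the following holds under any tie-breaking rule. With probability at least $1-\epsilon$, the suboptimal action is strictly greedy infinitely often in every ladder state. On this event, $q_k(s,\cdot)$ converges to $q_*(s,\cdot)$ in no ladder state.*

To install action 0 on level $j$, the strategy first arranges pattern $(j,-)$. Action 0 is then the better action there, and ordinary updates make it greedy. The pattern itself is arranged in the same way, recursively. At some depth the recursion stops and sampling noise supplies the required switches. This depth grows with time, so each state depends on noise only finitely often. Appendix A gives the proof.

The strategy repeatedly raises the probability of a rarely sampled state to at least $1/2$. The next section shows that limiting such increases restores convergence.

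## 3 Fix for normalised MCES on large state spaces

To include function approximation, fix a deterministic sequence of nested partitions of $\mathcal S$, and let $C_k(s)$ be the cell containing $s$ at time $k$. The estimate and the policy are constant on cells. Each iteration has three steps:

1. Select a greedy policy $\pi_k$, breaking ties in any way.
2. Draw $(s_k,a_k)\sim\sigma_k$ and observe the return $\tilde q_k$.
3. Update the cell of $s_k$:
$$q_{k+1}(s,a)=q_k(s,a)+\eta_k(s,a)\big(\tilde q_k-q_k(s,a)\big),\qquad \eta_k(s,a)=\frac{\alpha_k\mathbf 1\{s_k\in C_k(s),\,a_k=a\}}{g_k(a|s_k)}.\tag{4}$$

Singleton cells give (2). Let $p_k(s)$ be the probability of $C_k(s)$ under $f_k$. For a fixed partition, put $\omega_k=\sup_s p_k(s)/p_{k-1}(s)\ge1$. The starts have *bounded growth* if there are constants $M\ge1$ and $L\ge0$ such that, almost surely,
$$\prod_{i=j+1}^k\omega_i\le M\prod_{i=j+1}^k(1+L\alpha_i)\qquad\text{for all }0\le j<k.\tag{5}$$
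A fixed distribution satisfies (5) with $M=1$ and $L=0$, however non-uniform it is. The condition also allows adaptive drift with $f_k\le(1+L\alpha_k)f_{k-1}$. It even allows adaptive jumps by a bounded factor, once per unit of $\sum\alpha_k$. It places no restriction on $g_k$.

**Theorem 2.** *Let $\mathcal S$ be countable, and assume the following.*

1. ***Discounted or episodic MDP.*** *Condition (1) holds.*
2. ***Statewise exploring starts.*** *There are constants $\sigma_{\min}(s)>0$ with $\sigma_k(s,a)\ge\sigma_{\min}(s)$ for all $k,s,a$.*
3. ***Robbins–Monro learning rates.*** *$\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.*
4. ***Regular initial states.*** *Either (5) holds, or $f_k(s)$ converges almost surely for every $s$.*

*Then, almost surely, (2) gives $q_k(s,a)\to q_*(s,a)$ and $v_{\pi_k}(s)\to v_*(s)$ for all $(s,a)$.*

The example in Theorem 1 satisfies the first three assumptions. On a continuous space, we refine the partition slowly, and each new cell inherits the estimate of its parent.

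**Theorem 3.** *Let $\mathcal S=\mathbb R^d$ and $q_0=0$, and assume the following.*

1. ***Discounted or episodic MDP.*** *Condition (1) holds, and $r$ and $P$ are Borel measurable.*
2. ***Covering starts.*** *Initial states have a fixed bounded density $f$. Every $P(\cdot|s,a)$ is absolutely continuous with respect to $f(s')\,ds'$, and $g_k\ge g_{\min}>0$.*
3. ***Slow refinement.*** *The cells at time $k$ are the dyadic cubes of volume $V_k\downarrow0$. Moreover, $\alpha_k\to0$, $\sum\alpha_kV_k=\infty$ and $\sum\alpha_k^2V_k<\infty$.*

*Then, almost surely, (4) gives $q_k(s,\cdot)\to q_*(s,\cdot)$ and $v_{\pi_k}(s)\to v_*(s)$ for $f$-almost every $s$.*

For example, $\alpha_k$ and $V_k$ may both be of order $k^{-1/2}$. This choice uses no information about the MDP or about $f$.

For a fixed partition, define the approximation error
$$\varepsilon_{\rm app}=\sup\big\{|q_\pi(s,a)-q_\pi(s',a)|:\ \pi\text{ a policy},\ a\in\mathcal A,\ s,s'\text{ in the same cell}\big\}.$$
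It vanishes in the tabular case.

**Theorem 4.** *Fix a partition with $n$ cells, and assume the following.*

1. ***Bounded returns.*** *Condition (1) holds, and $q_0$ and the returns of all policies lie in $[-B,B]$.*
2. ***Strict exploring starts.*** *For all $k$ and $s$, $0<f_{\min}\le p_k(s)\le f_{\max}\le1$ and $g_k\ge g_{\min}\ge\alpha_k$.*
3. ***Bounded growth.*** *Condition (5) holds.*

*For $0\le j<k$ and $\delta\in(0,1)$, put*
$$\kappa=\frac{M(f_{\max}+L)}{f_{\min}},\qquad\bar\alpha=\max_{j\le i<k}\alpha_i,\qquad\Lambda=\log\frac{6n|\mathcal A|(k+1)}{\delta}.$$
*Then, with probability at least $1-\delta$, both $\|q_k-q_*\|$ and $\|v_*-v_{\pi_k}\|$ are at most*
$$4BH\exp\Big(-\frac{f_{\min}}{2H}\sum_{i=j}^{k-1}\alpha_i\Big)+2\kappa H^2\Big(4B\sqrt{\frac{\kappa\bar\alpha\Lambda}{g_{\min}}}+\varepsilon_{\rm app}\Big).\tag{6}$$

The three theorems rest on one pathwise inequality. Its proof uses the observation of [1, 2] that all actions in a state share one effective learning rate. It plays the role of the Bellman-residual inequality of Tsitsiklis [3], which requires all states to share one rate as well. The new step is to establish that inequality for an auxiliary average of policy values. Appendix B contains the full proofs.

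*Proof sketch.* State $s$ learns at rate $\lambda_k(s)=\alpha_kp_k(s)$. Choose a single faster rate $\beta_k$ for all states and define
$$\bar v_{k+1}=(1-\beta_k)\bar v_k+\beta_kv_{\pi_k},\qquad\bar q_k=r+\gamma P\bar v_k.$$

*Step 1. The current policy is at least as good as the average.* The quantities $\bar v_k(s)-\bar q_k(s,a)$ and $\max_bq_k(s,b)-q_k(s,a)$ are both driven by $v_{\pi_k}(s)-q_{\pi_k}(s,a)$. Bounded growth lets us bound the first by a multiple of the second, up to averaged noise. The second vanishes at $a=\pi_k(s)$. Hence $\bar v_k\le v_{\pi_k}$ up to averaged noise, however often the policy has switched.

*Step 2. The estimate does not overrate the current policy.* Since $q_k$ averages the same targets as $\bar q_k$ but more slowly, Step 1 gives $q_k\le\bar q_k\le q_{\pi_k}$ up to small errors.

*Step 3. The loss contracts.* Greediness now gives $v_{\pi_k}(s)\ge q_k(s,\pi_*(s))$ up to small errors. The current loss $v_*-v_{\pi_k}$ is therefore bounded by $\gamma P$ applied to an average of past losses. ∎

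In the tabular case, a suitable constant $\alpha$ in (6) gives accuracy $\epsilon$ after
$$\tilde O\Big(\frac{\kappa^3H^5B^2}{f_{\min}\,g_{\min}\,\epsilon^2}\Big)$$
episodes. Suppose that $H$ and $B$ are constants and that the starts are fixed and within constant factors of uniform. The bound is then $\tilde O(|\mathcal S||\mathcal A|/\epsilon^2)$, which up to logarithms is the cost of estimating the mean rewards alone. The Robbins–Monro choice $\alpha_k=\min\{g_{\min},\log^2(k+2)/(k+2)\}$, with $j=\lfloor k/2\rfloor$, gives error $\tilde O(k^{-1/2})$ without knowledge of $f_k$ or $H$.

Next let $\mathcal S=[0,1]^d$, with a fixed initial density bounded above and away from zero. Suppose that $r$ is Lipschitz in $s$, and that $P$ is Lipschitz in total variation. Cubes of side $l$ give $\varepsilon_{\rm app}=O(l)$, $f_{\min}\asymp l^d$ and $\kappa=O(1)$. For a budget of $k$ episodes, take $l\asymp(\log^2k/k)^{1/(d+2)}$ and $\alpha=2H\log k/(kf_{\min})$. With $j=0$ and $\delta=1/k$, the bound (6) becomes
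$$O\big((\log^2k/k)^{1/(d+2)}\big).$$
The exponent is the minimax exponent for Lipschitz regression [14], which is the special case $\gamma=0$.

## 4 Counterexample to polynomial-time convergence on finite MDPs

On a finite MDP, the theorem of [1] gives convergence without bounded growth. The following result shows that it has no polynomial quantitative version, even with uniform initial actions and a constant action gap.

**Theorem 5.** *For every $\gamma\in(1/2,1)$ there are $c_0>0$ and an integer $C_0$ with the following property. For every $N\ge1$ there is an MDP with at most $C_0N$ states, two actions and rewards in $[-2,2]$. For every non-increasing sequence with $\alpha_0\le c_0$ and $\alpha_{k+C_0N}\ge\alpha_k/2$, there is a sampling strategy on this MDP with $g_k\equiv1/2$ and $f_k\ge c_0/N$ such that, from $q_0=0$ and under any tie-breaking rule,*
$$\mathbb P\big(\|q_k-q_*\|\ge c_0\ \text{ for all }k\le e^{c_0N}\big)\ge1-C_0e^{-c_0N}.$$

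For instance, $\alpha_k=c_0(1+k/(C_0N))^{-2/3}$ is admissible here and in [1]. With the same learning rates and any fixed $f\ge c_0/N$, Theorem 4 brings the error below $c_0$ in polynomially many episodes. The delay is thus caused by the variation of $f_k$.

The MDP is a ladder closed into a ring, with large groups and noisy rewards. Noise lets the sampler choose the greedy action in almost every state whose two estimates are close. A few states escape this control. The sampler brings them back one level at a time, using the other levels to set the direction of the drift through Lemma 1. As in von Neumann's construction of reliable circuits [15], the scheme breaks only if many components fail together. Appendix C gives the proof.

## 5 Conclusion

Normalising learning rates within each state does scale to large problems, provided that the distribution of initial states is fixed or changes at a controlled pace. The algorithm then converges on infinite state spaces, tolerates state aggregation and has a polynomial rate. When initial states are chosen with unrestricted adaptivity, convergence can take exponential time on finite MDPs and can fail on infinite ones.

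We do not claim that (5) is the weakest sufficient condition, or that the powers of $\kappa$ and $H$ in (6) are optimal. Function approximation beyond state aggregation also remains to be studied.

## A Proof of Theorem 1

### A.1 Sampling strategy

Write $D_k(x)=q_k(x,1)-q_k(x,0)$. If $x$ is on level $j$ and $g_k(\cdot|x)$ is uniform, then (2) gives
$$\mathbb E[D_{k+1}(x)-D_k(x)\mid\mathcal F_k]=\alpha_kf_k(x)\big(\Delta_j(\pi_k)-D_k(x)\big).\tag{7}$$

At each step the strategy names a *target* state. Every other state $x$ receives a fixed probability $f_{\min}(x)>0$, where $\sum_xf_{\min}(x)\le1/2$, and the target receives the rest. Actions are drawn uniformly unless stated otherwise. The *duration* of a set of steps is the sum of their $\alpha_k$.

Put $\delta_j=\delta6^{-j}$, where $\delta>0$ satisfies $168m\delta/c\le\min\{\epsilon/3,1/10\}$. For $x$ on level $j$, a *push* $(x,\varsigma)$ targets $x$ until $\varsigma D(x)\ge\delta_j$, in which case it *succeeds*. It may contain no steps, and it is abandoned if its duration exceeds $20\delta_j/c$.

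An *ordinary* push draws actions uniformly. A *forced* push draws the desired action at $x$ with conditional probability $1-\alpha_k$. The desired action is 1 if $\varsigma=+$ and 0 otherwise. We call the other action *rare*.

Stage $n\ge0$ consists of the steps $K_n\le k<K_{n+1}$, where $K_n=k_0(100^n-1)$. Its duration lies between 1 and 6. In stage $n$, define $\mathrm{Set}(x,\varsigma)$ for $x$ on level $j$ as follows.

- If $j>n$, perform a forced push $(x,\varsigma)$.
- If $j\le n$, call Set on the $2m$ states of levels $j+1,\dots,j+m$, in order of increasing level, with the signs prescribed by pattern $(j,\varsigma)$. Then perform an ordinary push $(x,\varsigma)$.

Stage $n$ calls $\mathrm{Set}(x,+)$ and $\mathrm{Set}(x,-)$ for each $x$ on levels $0,\dots,n+m$. It then targets the idle state until time $K_{n+1}$.

We check that these calls fit into the stage. Level $j$ is first pushed in stage $(j-m)_+$. For large $k_0$, we therefore have $4\alpha_k\le\delta_j/2$ whenever it is pushed, so each of its pushes has duration at most $21\delta_j/c$. The number $n_j$ of calls on level $j$ in a stage satisfies $n_j\le4+2\sum_{i<j}n_i$, whence $n_j\le4\cdot3^j$. The pushes on level $j$ thus take at most $84\delta2^{-j}/c$ per stage, and all pushes together take less than 1.

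Each level receives forced pushes in at most $m$ stages. Hence the forced pushes of all stages have total duration at most $168m\delta/c$. Finally, ladder returns lie in $[1,2]$ and all learning rates are at most 1, so $q_k\in[0,2]$ throughout.

### A.2 Three likely events

Let $E_1$ be the event that no rare action is ever drawn. By the bound on forced pushes, $\mathbb P(E_1^c)\le168m\delta/c\le\epsilon/3$.

At a step of a push $(x,\varsigma)$, let $I_k=\varsigma(D_{k+1}(x)-D_k(x))$, replaced by 0 if a rare action is drawn. Then $|I_k|\le4\alpha_k$. Summing $I_k-\mathbb E[I_k|\mathcal F_k]$ over the steps that push $x$ gives a martingale with total variance at most $32/(k_0100^{(j-m)_+})$. Let $E_2$ be the event that, for every $x$, this martingale stays in $[-\delta_j/2,\delta_j/2]$. Doob's inequality gives
$$\mathbb P(E_2^c)\le\sum_{j\ge0}\frac{256\cdot36^j}{k_0\,\delta^2\,100^{(j-m)_+}},$$
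which is at most $\epsilon/3$ for large $k_0$.

Let $E_3$ be the event that, for every $j$ and every $x$ on level $j$, the steps at which $x$ is not the target change $q(x,\cdot)$ by at most $\delta_j/2$ in total absolute value over any $j+2$ consecutive stages. Each such change is at most $4\alpha_k\mathbf 1\{s_k=x\}$. The conditional means of these bounds sum to at most $24(j+2)f_{\min}(x)$ over $j+2$ stages. Their centred sum over all time has variance at most $16f_{\min}(x)\sum\alpha_k^2$. By Doob's inequality and a union bound, sufficiently small $f_{\min}(x)$ give $\mathbb P(E_3^c)\le\epsilon/3$.

### A.3 Every push succeeds

Work on $E_1\cap E_2\cap E_3$. Consider a push $(x,\varsigma)$ on level $j$ in stage $n$, and suppose that all earlier pushes succeeded.

*Step 1. The push starts with $|D(x)|\le2\delta_j$.* A successful non-empty push ends with $|D(x)|\le3\delta_j/2$. If $x$ was pushed in stage $n-1$, it was pushed with both signs, and $E_3$ implies that one of those pushes was non-empty. Otherwise $n\le j$. In either case, the last non-empty push of $x$, or time 0 if there is none, lies within the last $j+2$ stages. The claim follows from $E_3$.

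*Step 2. During the push, $\mathbb E[I_k|\mathcal F_k]\ge c\alpha_k/4$.* Suppose first that the push is ordinary. A call of Set pushes only its own state and states on deeper levels. Thus none of the $2m$ states in the pattern has been targeted since its preparatory call ended, and by $E_3$ each has kept its sign. Lemma 1 with $\mu=1$, together with (7), gives a conditional mean of at least $\alpha_k(c-\delta_j)/2\ge c\alpha_k/4$.

Suppose instead that the push is forced. Then $j>n$, and all earlier pushes of $x$ were forced too. By $E_1$ and $E_3$, we have $q_k(x,\cdot)\le4/10+\delta/2\le1/2$. Returns are at least 1 and $f_k(x)\ge1/2$, so the conditional mean is at least $\alpha_k/4$.

*Step 3. The push is not abandoned.* By Step 1 and $E_1$, the $I_k$ sum to at most $7\delta_j/2$ over the push. By $E_2$, their conditional means sum to at most $9\delta_j/2$. Step 2 then bounds the duration by $18\delta_j/c$, so the push succeeds.

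By induction, every $x$ on level $j$ has $D_k(x)\le-\delta_j$ at some time in every stage $n\ge j$. Since $q_*(x,1)-q_*(x,0)=1-\gamma>0$, the theorem follows. ∎

## B Proofs of Theorems 2, 3 and 4

### B.1 Preliminaries

Call a measurable set $\mathcal S_0$ *full* if $P(\mathcal S\setminus\mathcal S_0|s,a)=0$ for all $(s,a)$. For a full set, a bounded measurable $u$ and $\epsilon\ge0$,
$$u\le\epsilon+\gamma\max_aPu(\cdot,a)\ \text{ on }\mathcal S_0\quad\Longrightarrow\quad u\le\epsilon h\ \text{ on }\mathcal S_0.\tag{8}$$
Indeed, let $x=\sup_{\mathcal S_0}(u-\epsilon h)_+/h$. By (1), $u\le\epsilon+(\epsilon+x)(h-1)$ on $\mathcal S_0$. Hence $x\le(1-1/H)x$, and $x=0$.

For weights $\nu_k\in[0,1]$ and a real sequence $x$, define the running average
$$\langle x\rangle^\nu_0=0,\qquad\langle x\rangle^\nu_{k+1}=(1-\nu_k)\langle x\rangle^\nu_k+\nu_kx_k.$$
We use two elementary facts.

- **(F1)** If $\sum\nu_k=\infty$, then $\limsup\langle x\rangle^\nu_k\le\limsup x_k$. In particular, $x_k\to0$ implies $\langle x\rangle^\nu_k\to0$.
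- **(F2)** If $\sum\nu_kx_k$ converges, then $\langle x\rangle^\nu_k$ is bounded. It tends to zero if also $\sum\nu_k=\infty$.

The first holds because the weight of any initial segment tends to zero. For the second, let $R_k=\sum_{i\ge k}\nu_ix_i$, which tends to zero. Then $y_k=\langle x\rangle^\nu_k+R_k$ satisfies $y_{k+1}=(1-\nu_k)y_k+\nu_kR_k$.

### B.2 Pathwise estimates

Nothing in this subsection is random. Suppose that $\pi_k$ is greedy for $q_k$ and that, for $s$ in a full set $\mathcal S_0$,
$$q_{k+1}(s,a)=q_k(s,a)+\lambda_k(s)\big(q_{\pi_k}(s,a)-q_k(s,a)+e_k(s,a)\big).\tag{9}$$
Call a scalar sequence $\beta_k$ a *common rate* if $0<\lambda_k(s)\le\beta_k\le1$ and the ratios $\theta_k(s)=\beta_k/\lambda_k(s)$ satisfy
$$(1-\lambda_k(s))\,\theta_k(s)\ge(1-\beta_k)\,\theta_{k-1}(s)\qquad(k\ge1,\ s\in\mathcal S_0).\tag{10}$$

**Lemma 2.** *Let $\lambda_k=\alpha_kp_k$, where $0<p_k\le f_{\max}$, $\alpha_kf_{\max}\le1$ and (5) holds. Then there is a common rate with $\beta_k\le M(f_{\max}+L)\alpha_k$. It depends only on $\alpha_0,\dots,\alpha_k$ and $\omega_1,\dots,\omega_k$.*

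*Proof.* Put $\tau_k=f_{\max}\alpha_k$ and $L'=L/f_{\max}$. Define
$$y_0=1,\qquad y_k=\tau_k+\frac{(1-\tau_k)y_{k-1}}{\omega_k},\qquad\beta_k=\frac{\tau_k}{y_k}.$$
Then $\tau_k\le y_k\le1$, so $\lambda_k\le\tau_k\le\beta_k\le1$. Since $\theta_k=f_{\max}/(y_kp_k)$,
$$(1-\beta_k)\theta_{k-1}=\frac{(1-\tau_k)f_{\max}}{y_k\,\omega_k\,p_{k-1}}\le(1-\lambda_k)\theta_k.$$

Let $\hat y_k$ solve the same recursion with $1+L'\tau_k$ in place of $\omega_k$. Expanding both recursions and applying (5) to each term gives $y_k\ge\hat y_k/M$. The inequality $(1-\tau)/(1+L'\tau)\ge1-(1+L')\tau$ shows by induction that $\hat y_k\ge1/(1+L')$. This proves the bound on $\beta_k$. ∎

Given a common rate, put $e^\circ_k(s)=e_k(s,\pi_k(s))$ and define the *averaged error*
$$z_k(s)=\max_a\max\Big\{\big|\langle e(s,a)\rangle^\beta_k\big|,\ \big|\langle e^\circ(s)\rangle^\beta_k\big|,\ \big|\langle e(s,a)\rangle^{\lambda(s)}_k\big|\Big\}.$$
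Let $\bar v_0$ be the value of a worst policy, that is, the solution of $\bar v_0=\min_a(r+\gamma P\bar v_0)$. Define
$$\bar v_{k+1}=(1-\beta_k)\bar v_k+\beta_kv_{\pi_k},\qquad\bar q_k=r+\gamma P\bar v_k,$$
$$u_k=(\bar v_k-v_{\pi_k})_+,\qquad\Pi_k(s)=\prod_{i<k}(1-\lambda_i(s)).$$
Because $\beta_k$ does not depend on the state, $\bar q_{k+1}=(1-\beta_k)\bar q_k+\beta_kq_{\pi_k}$.

**Lemma 3.** *For $s\in\mathcal S_0$, and with (12) evaluated at any pair $(s,a)$,*
$$u_k(s)\le2z_k(s)+\gamma\max_aPu_k(s,a),\tag{11}$$
$$q_k-q_{\pi_k}\le\Pi_k(q_0-\bar q_0)+z_k+\gamma Pu_k+\big\langle(\theta-1)\gamma Pu\big\rangle^{\lambda}_k.\tag{12}$$

*Proof.* Fix $(s,a)$ and write
$$G_k=\max_bq_k(s,b)-q_k(s,a),\qquad Z_k=\bar v_k(s)-\bar q_k(s,a),\qquad A_k=v_{\pi_k}(s)-q_{\pi_k}(s,a).$$
Bound the maximum in $G_{k+1}$ from below by its term at $b=\pi_k(s)$. Then (9) and the definition of $\bar v_k$ give
$$G_{k+1}\ge(1-\lambda_k)G_k+\lambda_k(A_k+e^\circ_k-e_k),\qquad Z_{k+1}=(1-\beta_k)Z_k+\beta_kA_k.$$
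Put $Y_k=Z_k-\theta_{k-1}G_k$, with $\theta_{-1}=0$. Since $\theta_k\lambda_k=\beta_k$, the terms in $A_k$ cancel. Using (10) and $G_k\ge0$,
$$\begin{aligned}Y_{k+1}&\le(1-\beta_k)Z_k-(1-\lambda_k)\theta_kG_k+\beta_k(e_k-e_k^\circ)\\&\le(1-\beta_k)Y_k+\beta_k(e_k-e^\circ_k).\end{aligned}$$
The choice of $\bar v_0$ gives $Y_0\le0$. Hence $Y_k\le2z_k(s)$ for every $k$ and every action $a$.

Now fix $k$ and take $a=\pi_k(s)$. Then $G_k=0$, so $Z_k\le2z_k(s)$. Therefore
$$\bar v_k(s)-v_{\pi_k}(s)=Z_k+\gamma P(\bar v_k-v_{\pi_k})(s,a)\le2z_k(s)+\gamma Pu_k(s,a),$$
which proves (11).

For (12), let $a$ be arbitrary and put $X_k=q_k-\bar q_k$. Subtracting the two recursions gives
$$X_{k+1}=(1-\lambda_k)X_k+\lambda_k\big(e_k+(\theta_k-1)(\bar q_k-q_{\pi_k})\big).$$
Here $\theta_k\ge1$ and $\bar q_k-q_{\pi_k}\le\gamma Pu_k$. Unroll the recursion and use $q_k-q_{\pi_k}=X_k+(\bar q_k-q_{\pi_k})$. ∎

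We also need two direct relations. Greediness gives
$$v_*(s)-v_{\pi_k}(s)\le(q_*-q_k)(s,\pi_*(s))+\max_a(q_k-q_{\pi_k})(s,a),\tag{13}$$
and unrolling (9) gives
$$q_*-q_k=\Pi_k(q_*-q_0)+\big\langle\gamma P(v_*-v_{\pi_\cdot})\big\rangle^\lambda_k-\langle e\rangle^\lambda_k.\tag{14}$$

**Lemma 4.** *Suppose that every $s\in\mathcal S_0$ satisfies $\sum\lambda_k(s)=\infty$, $\sup_k\theta_k(s)<\infty$ and $z_k(s)\to0$. Then $q_k\to q_*$ and $v_{\pi_k}\to v_*$ pointwise on $\mathcal S_0$.*

*Proof.* The functions $u_k$ are measurable and uniformly bounded. Let $u=\limsup u_k$. By (11), the reverse Fatou lemma and the finiteness of the action set, $u\le\gamma\max_aPu$ on $\mathcal S_0$. Thus $u=0$ on $\mathcal S_0$ by (8), and dominated convergence gives $Pu_k(s,a)\to0$. Then (12) and (F1) give $\limsup(q_k-q_{\pi_k})\le0$ on $\mathcal S_0$.

Let $\ell=\limsup(v_*-v_{\pi_k})\ge0$. Combining (13), (14), (F1) and the reverse Fatou lemma yields $\ell(s)\le\gamma P\ell(s,\pi_*(s))$ on $\mathcal S_0$. Hence $\ell=0$ there by (8). Finally, (14) and dominated convergence give $q_k\to q_*$. ∎

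### B.3 Almost sure convergence

Taking conditional expectations in (4) gives
$$q_{k+1}=q_k+\alpha_kp_k\,(q_{\pi_k}-q_k+b_k)+w_k.\tag{15}$$
Here $w_k$ is $\eta_k(\tilde q_k-q_k)$ minus its conditional mean, and
$$b_k(s,a)=\frac1{p_k(s)}\int_{C_k(s)}\big(q_{\pi_k}(s',a)-q_{\pi_k}(s,a)\big)\,f_k(ds').$$

**Lemma 5.** *Under the assumptions of Theorem 2 or 3, fix $(s,a)$. Then $q_k(s,a)$ is almost surely bounded. Moreover, $\sum c_kw_k(s,a)$ converges almost surely for every bounded adapted sequence $c_k$.*

*Proof.* Let $\mathcal T=\sum_t\gamma^t\mathbf 1\{\text{the episode is running at time }t\}$. Condition (1) gives $\mathbb E\mathcal T\le H$ from any pair. Expanding the square and using the Markov property gives $\mathbb E\mathcal T^2\le2H^2$. Returns therefore have uniformly bounded second moments.

In both theorems, $g_k(a|\cdot)$ is bounded below on $C_k(s)$ by some $\underline g>0$ that does not depend on $k$. Thus $\eta_k\le1$ from some deterministic time on. Also $\mathbb E[\eta_k^2|\mathcal F_k]\le\alpha_k^2p_k(s)/\underline g$, which is summable.

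It follows that the martingale $\sum\eta_k(\tilde q_k-q_{\pi_k}(s_k,a_k))$ converges almost surely. Once $\eta_k\le1$, the estimate $q_k(s,a)$ is a convex combination of a fixed earlier estimate and bounded action values, plus the $\eta$-average of this return noise. It is bounded by (F2).

Finally, the conditional variance of $w_k$ is at most a constant times $\alpha_k^2p_k(s)(1+q_k(s,a)^2)$. This is almost surely summable, so the martingale convergence theorem applies. ∎

**Proof of Theorem 2 under bounded growth.** Discard finitely many steps so that $\alpha_k\le1$. Since $b_k=0$, equation (15) is (9) with $\lambda_k=\alpha_kf_k$ and $e_k=w_k/\lambda_k$. We have $\sum\lambda_k(s)=\infty$. Lemma 2 with $f_{\max}=1$ supplies an adapted common rate with $\theta_k(s)\le M(1+L)/\sigma_{\min}(s)$. Moreover,
$$\lambda_ke_k=w_k,\qquad\beta_ke_k=\theta_kw_k,\qquad\beta_ke^\circ_k(s)=\sum_a\mathbf 1\{\pi_k(s)=a\}\,\theta_k(s)\,w_k(s,a).$$
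By Lemma 5, each of these sequences has an almost surely convergent sum. Thus (F2) gives $z_k(s)\to0$ almost surely, simultaneously for the countably many states. Lemma 4 applies with $\mathcal S_0=\mathcal S$. ∎

The two remaining cases share an observation. Suppose that deterministic numbers $m_k$ satisfy $\alpha_km_k\to0$ and $\sum\alpha_km_k=\infty$. Suppose also that, at a given state $s$, almost surely
$$p_k(s)/m_k\to\rho(s)\in(0,1]\qquad\text{and}\qquad b_k(s,\cdot)\to0.\tag{16}$$
Discard finitely many steps so that $\beta_k:=\alpha_km_k\le1$, and put $\lambda_k(s)=\beta_k\rho(s)$. Then $\theta_k(s)=1/\rho(s)$ is constant in $k$, and (10) holds.

Since $q_k(s,\cdot)$ is bounded, (15) takes the form (9) with $e_k=w_k/\lambda_k+o(1)$. Lemma 5, (F1) and (F2) again give $z_k(s)\to0$ almost surely. The limit $\rho(s)$ need not be adapted, because it factors out of the three sums.

**Proof of Theorem 2 for convergent $f_k$.** Condition (16) holds at every state with $m_k=1$. Apply Lemma 4. ∎

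**Proof of Theorem 3.** Take $m_k=\|f\|V_k$ and $\rho=f/\|f\|$. Identify each $P(\cdot|s,a)$ with its Lebesgue density. Then $\Phi_a(s)=(r(s,a),P(\cdot|s,a))$ is a bounded map into the separable space $\mathbb R\times L^1$, whose norm we denote by $|\cdot|_1$.

For each $\psi$ in a countable dense subset, the function $s\mapsto|\Phi_a(s)-\psi|_1$ is measurable, because total variation can be computed over a countable generating algebra. Apply the Lebesgue differentiation theorem to these functions and to $f$. By the triangle inequality, almost every $s$ satisfies
$$\frac{p_k(s)}{V_k}\to f(s),\qquad\frac1{V_k}\int_{C_k(s)}|\Phi_a(s')-\Phi_a(s)|_1\,ds'\to0\quad\text{for all }a.$$
Values are uniformly bounded, so $|q_\pi(s',a)-q_\pi(s,a)|\le C|\Phi_a(s')-\Phi_a(s)|_1$ with $C$ independent of $\pi$. As $f$ is bounded, (16) holds at every such $s$ with $f(s)>0$.

Thus, for $f$-almost every $s$, we have $z_k(s)\to0$ almost surely. By Fubini's theorem, almost surely this convergence holds on a measurable set $\mathcal S_0$ of $f$-measure one. That set is full by absolute continuity, and Lemma 4 applies. ∎

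**Remark.** For $\gamma<1/2$, the fourth assumption of Theorem 2 is unnecessary, by the contraction argument of [7]. Lemma 5 and (14) do not use that assumption. With $\ell$ as in Lemma 4, they give $\limsup(q_k-q_*)\le0$ and $\limsup(q_*-q_k)\le\gamma\|\ell\|$. Then (13) gives $\|\ell\|\le2\gamma\|\ell\|$, so $\ell=0$. Theorem 1 therefore cannot be extended below $\gamma=1/2$.

### B.4 Proof of Theorem 4

All learning rates are at most 1, so $\|q_i\|\le B$ for every $i$. We may therefore restart at time $j$ and assume $j=0$. Put $t=\kappa\bar\alpha/g_{\min}$. If $t\Lambda>1/4$, then (6) exceeds $2B$ and there is nothing to prove. Assume $t\Lambda\le1/4$.

Equation (15) is (9) with $\lambda_i=\alpha_ip_i$ and $e_i=b_i+\xi_i$, where $|b_i|\le\varepsilon_{\rm app}$ and $\xi_i=w_i/\lambda_i$. Lemma 2 supplies an adapted common rate with $\theta_i\le\kappa$.

*Step 1. The averaged errors are uniformly small.* We have
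$$|w_i|\le\frac{4B\alpha_i}{g_{\min}},\qquad\mathbb E[w_i^2|\mathcal F_i]\le\frac{4B^2\alpha_i\lambda_i}{g_{\min}}.$$
Consider one of the averages in $z_i(s)$. Its weights $\nu$ are $\beta$ or $\lambda(s)$, and its noise $\xi_i$ is evaluated at a fixed action or at $\pi_i(s)$. In every case $\xi_i$ is conditionally centred, and for $i<k$,
$$|\nu_i\xi_i|\le4Bt,\qquad\nu_i\,\mathbb E[\xi_i^2|\mathcal F_i]\le4B^2t.$$

Let $x_i=\pm\langle\xi\rangle^\nu_i$ and $y=\sqrt{\Lambda/(4B^2t)}$. Then $|y\nu_i\xi_i|\le2\sqrt{t\Lambda}\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E[e^{yx_{i+1}}|\mathcal F_i]\le\exp\big((1-\nu_i)yx_i+\nu_i\Lambda\big)\le e^{yx_i}+e^\Lambda.$$
Hence $e^{yx_i}+(k-i)e^\Lambda$ is a non-negative supermartingale for $i\le k$. Its maximal inequality gives
$$\mathbb P\Big(\max_{i\le k}x_i\ge2\Lambda/y\Big)\le(k+1)e^{-\Lambda}.$$
These averages depend on $s$ only through its cell. Counting signs, there are at most $6n|\mathcal A|$ of them. With probability at least $1-\delta$, therefore,
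$$z_i(s)\le z:=4B\sqrt{t\Lambda}+\varepsilon_{\rm app}\qquad\text{for all }s\text{ and all }i\le k.$$
We work on this event.

*Step 2. The estimate barely exceeds the value of its policy.* Put $\varphi_i=\prod_{i'<i}(1-\alpha_{i'}f_{\min}/(2H))$, so that $\Pi_i\le\varphi_i$. By (11) and (8), $u_i\le2zh$. Thus $\gamma Pu_i\le2z(H-1)$, and (12) gives
$$q_i-q_{\pi_i}\le2B\varphi_i+z+2\kappa z(H-1).$$

*Step 3. The loss contracts.* Put $\ell_i=|q_*-q_i+\langle e\rangle^\lambda_i|$ and $E=2\kappa Hz$. Step 2 and (13) give
$$v_*(s)-v_{\pi_i}(s)\le\max_a\ell_i(s,a)+2B\varphi_i+E,\tag{17}$$
while (9) gives
$$\ell_{i+1}\le(1-\lambda_i)\ell_i+\lambda_i\gamma P(v_*-v_{\pi_i}).\tag{18}$$
We claim that, for $i\le k$,
$$\ell_i\le(h-1)E+2B(2h-1)\varphi_i.$$
This holds at $i=0$ because $\ell_0\le2B$. If it holds at $i$, then (17) gives $v_*-v_{\pi_i}\le h(E+4B\varphi_i)$. By (1) and (18),
$$\ell_{i+1}\le(h-1)E+2B\varphi_i(2h-1-\lambda_i)\le(h-1)E+2B(2h-1)\varphi_{i+1}.$$
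The last step uses $\lambda_i\ge\alpha_if_{\min}$ and $2h-1\le2H$. This proves the claim.

At $i=k$, both $v_*-v_{\pi_k}$ and $|q_k-q_*|\le\ell_k+z$ are at most $HE+4BH\varphi_k$. This is at most (6). ∎

## C Proof of Theorem 5

### C.1 MDP and notation

Take the ladder with groups of size $N$ and levels indexed modulo $m+1$, and add an idle state. Action $a$ in a ladder state pays $\mu(1-\gamma)a\pm1$, with an independent fair sign. The constant $\mu\in(0,1]$ is chosen below. All constants in this appendix depend only on $\gamma$.

Put $B=2/(1-\gamma)$, $J=2m+3$ and $\zeta=c/(2J)$. Actions are drawn uniformly, and $\alpha_0\le\alpha_*\le1/2$, with $\alpha_*$ chosen below. Returns and estimates lie in $[-B,B]$, so one update changes $D(x)=q(x,1)-q(x,0)$ by at most $4B\alpha_k$.

As in Appendix A, each step has a target that is drawn with probability at least $1/2$. Equation (7) still holds. The first reward of an episode contributes variance 1 to the return. Hence a targeted ladder state satisfies
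$$\mathbb E\big[(D_{k+1}(x)-D_k(x))^2\mid\mathcal F_k\big]\ge2\alpha_k^2.\tag{19}$$

### C.2 Noise can choose the greedy action

An *attempt* $(x,\varsigma)$ targets $x$ until $\varsigma D(x)>0$. It *fails* if this has not happened within $R$ steps.

**Lemma 6.** *The constants $R$, $\mu$ and $\alpha_*$ can be chosen so that the following holds. An attempt started at time $k$, with $0\le-\varsigma D_k(x)\le8B\alpha_k$ and $\alpha_{k+R}\ge\alpha_k/2$, fails with conditional probability at most $\zeta/(4m)$.*

*Proof.* Put $X_i=-\varsigma D_{k+i}(x)/\alpha_k$. For $W\ge8B$, let $\tau$ be the smaller of $R$ and the first exit time of $X$ from $[0,W]$. Before $\tau$, the increments are bounded by $4B$. By (7), their conditional means have modulus at most $\iota=\mu+W\alpha_*$. By (19), their conditional second moments are at least $1/2$.

Suppose that $W\iota\le1/8$ and $R\iota\le1$. Then $X_i^2$ has conditional drift at least $1/4$ before $\tau$, so $\mathbb E\tau\le4(W+4B)^2$. Also, $X_\tau+4B$ is non-negative with mean at most $12B+1$. Failure requires $\tau=R$ or $X_\tau>W$. By Markov's inequality, its probability is at most
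$$\frac{4(W+4B)^2}{R}+\frac{12B+1}{W}.$$
Choose $W$ large, then $R$ large, and finally $\mu$ and $\alpha_*$ small. ∎

Decrease $\alpha_*$ further so that $8B\alpha_*\le\mu(1-\gamma)/2$. Put $T'=\lceil256BR/(\mu c)\rceil$ and $T=2mR+T'$. We take $C_0\ge JT$, so that $\alpha_{k+JTN}\ge\alpha_k/2$.

### C.3 Sampling strategy

Each state other than the target is drawn with probability $\zeta/(2T|\mathcal S|)$. Such a draw is a *stray step*. An update of $x$ is a *crossing* if $D_k(x)D_{k+1}(x)\le0$. In particular, the first update of each state is a crossing. Let $U_k(x)$ count the updates of $x$ since its last crossing, with $U_0=0$. Call $x$ *clean* if $U_k(x)=0$.

Time is divided into rounds of $TN$ steps, which cycle through the $J-1$ pairs $(j,\varsigma)$. Round $(j,\varsigma)$ has two phases.

1. Go through the $2mN$ ladder states outside level $j$. If a state is clean and $D$ lacks the strict sign prescribed by pattern $(j,\varsigma)$, make an attempt to give it that sign.
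2. Go through the $2N$ states of level $j$, targeting each until $\varsigma D>0$. We call this a *repair*.

Any remaining steps target the idle state. The round ends after $TN$ steps even if repairs are unfinished. It is *good* if it has at most $\zeta N$ stray steps, has at most $\zeta N$ failed attempts, and finishes all its repairs.

### C.4 Good rounds persist

Condition on a history in which all earlier rounds were good. Call the current round and the $J-1$ preceding rounds *recent*.

*Step 1. Clean states are close to a tie.* Either the whole history is recent, or every $D(x)$ took both strict signs during the preceding $J-1$ rounds. In both cases, the last crossing of each updated ladder state is recent. Recent learning rates differ by a factor of at most 2, so
$$|D_k(x)|\le8B\alpha_k(1+U_k(x)).\tag{20}$$
Lemma 6 therefore applies to every attempt in the current round.

There are at most $2mN$ attempts, each failing with conditional probability at most $\zeta/(4m)$. Each of the $TN$ steps is stray with conditional probability at most $\zeta/(2T)$. By the Azuma–Hoeffding inequality, both counts stay at most $\zeta N$, except with probability exponentially small in $N$.

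*Step 2. Few states are out of control.* Suppose that both counts are still at most $\zeta N$. There are then at most $2J\zeta N=cN$ recent stray steps and failed attempts in total.

Every successful attempt and every finished non-empty repair ends with a crossing. Thus, unless an attempt or repair of $x$ is under way, each update counted by $U_k(x)$ belongs to a recent stray step or failed attempt. This has three consequences.

- At most $cN+1$ ladder states are not clean.
- The values of $U$ at the starts of this round's repairs sum to at most $cRN\le RN$.
- During phase 2, at most $cN$ states deviate from pattern $(j,\varsigma)$. Indeed, a deviating state was not clean at its turn, or failed its attempt, or was later hit by a stray step.

*Step 3. The repairs finish.* Let $\alpha$ be the value of $\alpha_k$ at the start of the round. At a repair step with target $x$, put $I_k=\varsigma(D_{k+1}(x)-D_k(x))/\alpha$. Then $|I_k|\le4B$. While the two counts are within their limits, Lemma 1, (7) and $\varsigma D_k(x)\le0$ give $\mathbb E[I_k|\mathcal F_k]\ge\mu c/4$.

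By (20), the increments of one repair sum to at most $8B(1+U)+4B$, where $U$ is evaluated at its start. By Step 2, every partial sum over phase 2 is therefore at most $24BN+8BRN\le32BRN$.

Phase 1 leaves at least $T'N$ steps. If the repairs use $T'N$ steps with both counts within their limits, the conditional means sum to at least $T'N\mu c/4\ge64BRN$. The centred sum is then at most $-32BRN$. Stop this martingale when phase 2 ends or a count exceeds its limit. The Azuma–Hoeffding inequality bounds the probability of such a deviation by $\exp(-8R^2N/T')$.

*Step 4. Conclusion.* Steps 1 and 3 give a constant $c_1>0$ such that the current round is good with conditional probability at least $1-3e^{-c_1N}$. The first $\lceil e^{c_1N/2}\rceil$ rounds are therefore all good with probability at least $1-6e^{-c_1N/2}$.

At every time in these rounds, Step 2 provides a clean ladder state $x$. By (20), it satisfies $|D_k(x)|\le\mu(1-\gamma)/2$. Since $q_*(x,1)-q_*(x,0)=\mu(1-\gamma)$, we obtain
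$$\|q_k-q_*\|\ge\mu(1-\gamma)/4.$$
Finally, $|\mathcal S|=2(m+1)N+1$ and $f_k\ge\zeta/(2T|\mathcal S|)$. Taking $c_0$ small enough and $C_0$ large enough proves the theorem. ∎
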